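# ON THE CONTINUITY OF PARTIAL SOLUTION MAPS IN AFFINE VARIATIONAL INEQUALITIES AND LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** *This paper studies the values that a linear function takes on the solution set of an affine variational inequality as the constant term varies. For a nondegenerate problem over a polytope, we show that the largest and the smallest value are both continuous only if they coincide. The same holds over unbounded polyhedra under a strict semimonotonicity condition, which cannot be omitted. Over orthants and boxes nondegeneracy is unnecessary, and we characterize the matrices and linear functions concerned. If a linear image of the solution set is everywhere nonempty and lower semicontinuous, strict semimonotonicity is needed only on the kernel of the linear map.*

## 1 Introduction

This paper is concerned with the principle that, in complementarity problems, continuity forces uniqueness. For the linear complementarity problem (LCP) with a $\mathbf Q$-matrix $M$, Murthy, Parthasarathy, and Sabatini [13] proved that
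$$q\mapsto S(q):=\{x:\ x\wedge(Mx+q)=0\}$$
can be Lipschitzian only if it is single-valued. Gowda and Sznajder [8] obtained this for the affine variational inequality (AVI), Dontchev and Rockafellar [6] proved a local version, and Sznajder and Gowda [15] treated horizontal, vertical, and mixed LCPs. Ma and Sun [12] recently extended the local version to $C^2$-cone reducible sets.

All these results assume continuity of the *whole* solution. Often only a part of it matters, that is, a *partial solution map* $q\mapsto CS(q)$ for some matrix $C$. The dynamics of a linear complementarity system see only such an image, which is commonly assumed to be a singleton [1]. In bilevel programming [5], a leader with objective $\langle c,x\rangle$ sees only the pessimistic and optimistic values
$$\varphi(q):=\max_{x\in S(q)}\langle c,x\rangle,\qquad \psi(q):=\min_{x\in S(q)}\langle c,x\rangle. \tag{1}$$
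A single-valued partial solution map with convex domain is known to be Lipschitzian; see, for example, [9]. Our aim is the converse, with no continuity assumed of the unobserved part of the solution.

We prove that for a nondegenerate AVI over a polytope, *continuity of the two scalar functions $\varphi$ and $\psi$ implies $\varphi=\psi$* (Theorem 3). No monotonicity is assumed and $c$ is arbitrary. For unbounded polyhedra we need a condition (E), which for the LCP is strict semimonotonicity. If $CS$ is nonempty-valued and lower semicontinuous, this condition has to be checked only on the kernel of $C$ (Theorem 4). For orthants and boxes satisfying (E), we remove nondegeneracy and give a determinantal characterization (Theorem 5). Taking $C=I$ recovers the uniqueness conclusions of [8], [13], and [15].

The proofs in [8] and [15] rest on the fact that an open piecewise affine map with branching number at most four is a homeomorphism. That route is closed here: the underlying map need not be open, and the statement fails for general piecewise affine maps even in dimension one (Example 2). We use instead the fact that a solution $x$ remains a solution when $q$ moves in the direction $Mx+q$.

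## 2 Preliminaries

We write $x\wedge y$ for the componentwise minimum and $e_i$ for the $i$th unit vector. We refer to [4] for matrix classes and to [7] for degree theory.

Let $K\subseteq\mathbb R^n$ be a nonempty polyhedron and $M\in\mathbb R^{n\times n}$. The solution set of the AVI is
$$S(q)=S_K(q):=\{x\in K:\ \langle Mx+q,\,y-x\rangle\ge0\ \text{ for all } y\in K\}.$$
Faces are understood to be nonempty. For a face $F$, let $W_F$ be the polyhedral cone of all $w$ such that every point of $F$ minimizes $\langle w,\cdot\rangle$ over $K$. Thus $x\in S(q)$ if and only if $x\in F$ and $Mx+q\in W_F$ for some face $F$.

Let $\delta(F)$ be the determinant of the compression of $M$ to the subspace parallel to $F$, with $\delta(F)=1$ for a vertex. We call $M$ *nondegenerate on $K$* if $\delta(F)\neq0$ for every face. Translating $K$ and compressing $M$ to its span, we may assume when convenient that $K$ has nonempty interior.

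For $z\in\mathbb R^n$, let $x$ be the projection of $z$ onto $K$, let $w:=x-z$, and put $g(z):=w-Mx$. Then $-g$ is the normal map of the problem, and $S(q)$ is the projection of $g^{-1}(q)$ onto $K$.

**Theorem 1** ([14]) *The polyhedra $\Omega_F:=F-W_F$ have nonempty interiors and form a subdivision of $\mathbb R^n$. On $\Omega_F$ the map $-g$ is affine with determinant $\delta(F)$. The AVI has a unique solution for every $q$ if and only if all $\delta(F)$ have the same nonzero sign.*

We put $Q_F:=g(\Omega_F)=W_F-M(F)$.

A multifunction $\Phi$ is *polyhedral* if its graph is a finite union of polyhedra; every partial solution map is of this kind. It is *Lipschitzian* if, for some $\gamma$ and all $q,q'$ in its domain, each point of $\Phi(q)$ is within $\gamma\|q-q'\|$ of $\Phi(q')$. It is *lower semicontinuous* if, whenever $q^k\to q$ in its domain, each point of $\Phi(q)$ is a limit of points of $\Phi(q^k)$.

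**Theorem 2** ([8]; see also [15]) *A polyhedral multifunction with convex domain is Lipschitzian if and only if it is lower semicontinuous.*

A single-valued polyhedral multifunction on $\mathbb R^n$ is affine on each of finitely many closed sets covering $\mathbb R^n$. It is therefore continuous and Lipschitzian.

Let $K^\infty$ be the recession cone of $K$, and let $D:=\{d:\langle d,x\rangle\geq0\text{ for all }x\in K^\infty\}$ be its dual. Every $W_F$ is contained in $D$. Our condition at infinity is
$$S_{K^\infty}(d)=\{0\}\quad\text{for all } d\in D. \tag{E}$$
It holds automatically when $K$ is bounded, and more generally when $M$ is strictly copositive on $K^\infty$. For $K=\mathbb R^n_+$ it says that $M$ is strictly semimonotone.

**Lemma 1** *Let $x^k\in S(q^k)$, $t_k\to\infty$, and $(x^k,q^k)/t_k\to(x,d)$. Then $x\in S_{K^\infty}(d)$. If $x=0$, then $x^k$ minimizes $\langle d,\cdot\rangle$ over $K$ for all large $k$.*

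**Proof.** Put $w^k:=Mx^k+q^k\in D$. In the limit, $x\in K^\infty$ and $Mx+d\in D$. Dividing $\langle w^k,y-x^k\rangle\ge0$ by $t_k^2$ gives $\langle Mx+d,x\rangle\le0$, which proves the first claim. If $x=0$, then $w^k/t_k\to d$. The cones $W_F$ are closed and finite in number, so for large $k$ each of them that contains $w^k$ also contains $d$. ∎

**Lemma 2** *Assume (E).*

*(a) There is a constant $\gamma$ such that $\|x\|\le\gamma(1+\|q\|)$ whenever $x\in S(q)$.*

*(b) Let $F$ be the face on which $\langle d,\cdot\rangle$ attains its minimum, where $d\in D$. Then (E) holds for $F$. Moreover, $S(q+td)=S_F(q)$ for all large $t$, uniformly for $q$ in bounded sets.*

*(c) The map $g$ is proper and has degree $\pm1$. In particular, every $S(q)$ is nonempty and compact.*

**Proof.** If (a) fails, Lemma 1 with $t_k=\|x^k\|$ yields a unit vector in $S_{K^\infty}(0)$.

(b) The cone $F^\infty=K^\infty\cap d^\perp$ has dual $D+\mathbb Rd$. If $q$ belongs to this dual and $x\in S_{F^\infty}(q)$, then for large $t$ we have $q+td\in D$ and $x\in S_{K^\infty}(q+td)$. Hence $x=0$, and (E) holds for $F$.

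Let $q$ range over a bounded set. By (a), (E), and Lemma 1, $S(q+td)\subseteq F$ for large $t$, and therefore $S(q+td)\subseteq S_F(q)$. Conversely, let $x\in S_F(q)$ lie in the relative interior of the face $G$. Then $d\in W_G$ and $w:=Mx+q\in W_G+\mathbb Rd$. Also, $w$ is bounded, by (a) applied to $F$. The function $w\mapsto\min\{t\ge0:w+td\in W_G\}$ is polyhedral on $W_G+\mathbb Rd$, hence bounded on bounded subsets. This gives the reverse inclusion.

(c) Properness follows from (a). Let $F$ be a minimal face, so that $F$ is an affine subspace, and take $d$ in the relative interior of $W_F$. Condition (E) for $F$ says that $\delta(F)\ne0$. By (b), for large $t$ the point $td$ has exactly one preimage under $g$, and this preimage is interior to $\Omega_F$. ∎

## 3 The main result

**Theorem 3** *Let $M$ be nondegenerate on the polyhedron $K$. Suppose that $K$ is bounded or, more generally, that (E) holds. For any matrix $C$ with $n$ columns, the following are equivalent:*

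*(i) $q\mapsto CS(q)$ is Lipschitzian on $\mathbb R^n$.*

*(ii) $q\mapsto CS(q)$ is lower semicontinuous on $\mathbb R^n$.*

*(iii) For each row $c$ of $C$, the functions $\varphi$ and $\psi$ in (1) are continuous on $\mathbb R^n$.*

*(iv) $CS(q)$ is a singleton for every $q\in\mathbb R^n$.*

**Proof.** The implications $(iv)\Rightarrow(i)\Rightarrow(ii)$ were noted in Section 2. Since $S$ is locally bounded and has a closed graph, $\varphi$ is upper semicontinuous and $\psi$ is lower semicontinuous. Condition (ii) supplies the opposite semicontinuities, and so implies (iii).

It remains to show that $\varphi=\psi$ when both are continuous. We use induction on $\dim K$, the case of a point being trivial. We may assume that $K$ has nonempty interior, so that $M$ is invertible and $Q_K=-M(K)$. By Lemma 2(b), all the hypotheses pass to the faces of $K$. Hence
$$\langle c,\cdot\rangle\text{ is constant on }S_F(q)\text{ for every proper face }F\text{ and every }q. \tag{2}$$
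We must prove that the open set $U:=\{q:\varphi(q)>\psi(q)\}$ is empty.

*Step 1. The function*
$$\rho(q):=\frac{\operatorname{dist}(q,Q_K)}{1+\operatorname{dist}(q,D)}$$
*is bounded on $U$.*

Suppose that $q^k\in U$ and $\rho(q^k)\to\infty$. Then $\|q^k\|\to\infty$ and $\operatorname{dist}(q^k,D)/\|q^k\|\to0$. Along a subsequence, $q^k/\|q^k\|$ tends to a unit vector $d\in D$. Let $F$ be the proper face on which $\langle d,\cdot\rangle$ is minimal. By Lemma 2(a), (E), and Lemma 1, we have $S(q^k)\subseteq F$ for large $k$. Thus $S(q^k)\subseteq S_F(q^k)$, which contradicts (2).

*Step 2. $U\subseteq Q_K$.*

Suppose not. Choose $\gamma\ge1$ such that $\|Mx+q\|\le\gamma(1+\|q\|)$ for all $x\in S(q)$. By Step 1, the function
$$\theta(q):=\rho(q)\,(1+\|q\|)^{-1/(2\gamma)}$$
attains a positive maximum over the closure $\overline U$ at some point $q^0$.

Let $x\in S(q^0)$, $w:=Mx+q^0$, and $t>0$. The point $q^0$ is the convex combination of $q^0+tw$ and $-Mx\in Q_K$ with weights $1/(1+t)$ and $t/(1+t)$. Since $Q_K$ is convex and $w\in D$,
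$$\operatorname{dist}(q^0+tw,Q_K)\ge(1+t)\operatorname{dist}(q^0,Q_K),\qquad \operatorname{dist}(q^0+tw,D)\le\operatorname{dist}(q^0,D).$$
Also, $1+\|q^0+tw\|\le(1+\gamma t)(1+\|q^0\|)$ and $(1+\gamma t)^{1/(2\gamma)}\le1+t/2$. It follows that $\theta(q^0+tw)>\theta(q^0)$. We have shown that
$$q^0+t(Mx+q^0)\notin\overline U\quad\text{for all }x\in S(q^0)\text{ and }t>0. \tag{3}$$

By nondegeneracy, each $Q_F$ has nonempty interior, and there is a unique affine function $\ell_F$ on $\mathbb R^n$ with
$$\ell_F(w-Mx)=\langle c,x\rangle\qquad(x\in F,\ w\in W_F).$$
The values of $\langle c,\cdot\rangle$ on $S(q)$ are the numbers $\ell_F(q)$ with $q\in Q_F$. Note that $\ell_F$ is constant in every direction belonging to $W_F$.

The set $g^{-1}(q^0)$ is finite and $g$ has nonzero degree, so some $z^*\in g^{-1}(q^0)$ has nonzero index. Write $z^*=x^*-w^*$, where $x^*\in S(q^0)$ and $w^*=Mx^*+q^0$. Let $\mathcal G$ be the set of faces $G$ with $z^*\in\Omega_G$. Because the index is nonzero, the sets $Q_G$, $G\in\mathcal G$, cover an open ball $V$ centered at $q^0$. We shrink $V$ so that it meets only those $Q_F$ that contain $q^0$. For $G\in\mathcal G$ we have $w^*\in W_G$, so $\ell_G$ is constant in the direction $w^*$.

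Now let $F$ be *any* face with $q^0\in Q_F$, say $q^0=w-Mx$ with $x\in F$ and $w\in W_F$. By (3), the points $q^0+tw$ of $Q_F$ lie in the open set $V\setminus\overline U$ for small $t>0$. Hence $Q_F\cap(V\setminus\overline U)$ has nonempty interior. At each of its points $\varphi=\psi$, so $\ell_F$ agrees there with some $\ell_G$, $G\in\mathcal G$. Finitely many hyperplanes cannot cover an open set, and therefore $\ell_F\equiv\ell_G$ for some $G\in\mathcal G$. In particular, $\ell_F$ is constant in the direction $w^*$.

Consequently $\varphi$ and $\psi$ take only finitely many values on any segment in $V$ parallel to $w^*$. Being continuous, they are constant on such segments. Fix a small $t>0$. By (3), $q+tw^*\in V\setminus\overline U$ for all $q$ near $q^0$, and so
$$\varphi(q)=\varphi(q+tw^*)=\psi(q+tw^*)=\psi(q).$$
This contradicts $q^0\in\overline U$.

*Step 3. $U$ is empty.*

Since $U$ is open, Step 2 shows that $\varphi=\psi$ outside the interior of $Q_K$. Let $q=-My$ with $y\in K$, so that $y\in S(q)$. Let $x\ne y$ be another solution, and put $w:=Mx+q=M(x-y)$. The vector $y-x$ is not in $K^\infty$, since otherwise it would belong to $S_{K^\infty}(w)$, contrary to (E). Hence $y':=y+s(y-x)$ lies on the boundary of $K$ for some $s\ge0$.

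Both $x$ and $y'$ solve the problem with constant term $q+sw=-My'$, which is a boundary point of $Q_K$. Thus
$$0=\langle c,y'-x\rangle=(1+s)\langle c,y-x\rangle,$$
and $\varphi(q)=\psi(q)$. ∎

A single linear function can therefore test uniqueness of the whole solution.

**Corollary 1** *Under the assumptions of Theorem 3, suppose that $K$ has a vertex and that $\langle c,\cdot\rangle$ is constant on no one-dimensional face. Then $\varphi$ and $\psi$ are continuous if and only if $S$ is single-valued.*

**Proof.** Suppose that they are continuous, and hence equal. By Theorem 1 it suffices to exclude a face with $\delta<0$. By Lemma 2(b), we may assume that $K$ itself is a minimal such face and that it has nonempty interior.

Let $G$ be a facet with inner unit normal $\nu$. Then $\langle\nu,M^{-1}\nu\rangle=\delta(G)/\delta(K)<0$. For $x$ in the relative interior of $G$ and small $t>0$, both $x$ and $x-tM^{-1}\nu$ therefore belong to $S(t\nu-Mx)$. This gives $\langle c,M^{-1}\nu\rangle=0$. As $K$ has a vertex, its facet normals span the space. Hence $\langle c,\cdot\rangle$ is constant on $K$, which contains a one-dimensional face, a contradiction. The converse is clear. ∎

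Under lower semicontinuity, (E) needs to be assumed only in the directions that $C$ does not observe:
$$d\in D,\quad x\in S_{K^\infty}(d),\quad Cx=0\quad\Longrightarrow\quad x=0. \tag{E$_C$}$$
This places no restriction on $M$ when $K^\infty\cap\ker C=\{0\}$, in particular when $C=I$.

**Theorem 4** *Suppose that $(\mathrm E_C)$ holds, that $S(q)\neq\emptyset$ for all $q$, and that $CS$ is lower semicontinuous. Then (E) holds. If in addition $M$ is nondegenerate on $K$, then $CS$ is single-valued.*

**Proof.** Let $F$ be the face on which $\langle d,\cdot\rangle$ is minimal, and let $x^0\in F$. Then $x^0\in S(td-Mx^0)$ for all $t\ge0$. Given $q$, Theorem 2 provides $x^t\in S(q+td)$ with $Cx^t$ bounded as $t\to\infty$. We must have $x^t/t\to0$, for otherwise Lemma 1, with $\|x^t\|$ as the scaling factor, contradicts $(\mathrm E_C)$. By Lemma 1 again, $x^t\in F$ for large $t$. Thus $S_F(q)\ne\emptyset$ for all $q$.

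With a star denoting the dual cone, it follows that $(F^\infty)^*-M(F)=\mathbb R^n$. Every face of $K^\infty$ has the form $F^\infty$, so taking recession cones gives
$$G^*-M(G)=\mathbb R^n\quad\text{for every face }G\text{ of }K^\infty. \tag{4}$$
We now deduce (E) from (4); for the orthant, compare Cottle [2].

Suppose that $G$ is a minimal face of $K^\infty$ for which (E) fails, and work in the span of $G$, where $G^*$ is pointed. By minimality, a nonzero $x$ violating (E) is interior to $G$, so that $-Mx\in G^*$. Minimality also shows that
$$y\in\partial G,\quad -My\in G^*\quad\Longrightarrow\quad y=0. \tag{5}$$
If $G$ is a subspace, then $G^*=\{0\}$ and (4) makes $M$ invertible, contradicting $Mx=0$.

Otherwise $G^*\neq\{0\}$, and (4) yields $y\in G$ with $My\in G^*\setminus\{0\}$. For $t>0$ we have $-M(x-ty)\in G^*\setminus\{0\}$, so by (5) the ray $x-ty$ never meets $\partial G$. Hence $-y\in G$. Then $-y$ lies in the lineality space of $G$, which is contained in $\partial G$. Now (5) gives $y=0$, a contradiction.

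The last assertion follows from Theorem 3. ∎

The following examples show the limits of Theorem 3.

**Example 1.** Continuity of only one of $\varphi$ and $\psi$ is not enough. Let $K=\mathbb R^2_+$, $M=\begin{pmatrix}1&2\\2&1\end{pmatrix}$, and $c=(1,1)$. Then $\varphi(q)=\max\{0,-q_1,-q_2\}$, whereas $\psi(-1,-1)=2/3$.

**Example 2.** The theorem does not extend to general piecewise affine equations. Let $z\mapsto(f(z),h(z))$ be a piecewise affine parametrization of the plane path that runs along the horizontal axis from $-\infty$ to $(1,0)$, goes straight to $(0,1)$ and then to $(-1,0)$, and follows the axis to $+\infty$. The map $f$ has nonzero slopes and degree one. Yet $h(f^{-1}(q))=\{0,\max(0,1-|q|)\}$ is Lipschitzian and not single-valued.

**Example 3.** In the implication $(iii)\Rightarrow(iv)$, condition (E) cannot be replaced by solvability for all $q$. Let $K=\mathbb R^{10}_+$, with indices $i$ and $i'$ for $i\in\mathbb Z_5$. Consider the disjoint edge sets
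$$\mathcal E_+=\{\{i,i'\},\{i,(i+1)'\}:i\in\mathbb Z_5\}\cup\{\{0,4'\}\},$$
$$\mathcal E_-=\{\{i,(i+2)'\},\{i,(i+3)'\}:i\in\mathbb Z_5\}\cup\{\{1,0'\}\}.$$
Each is a Hamiltonian cycle with a chord. Choose algebraically independent numbers $\lambda_\eta$, lying in $(2,3)$ for $\eta\in\mathcal E_+$ and in $(1/3,1/2)$ for $\eta\in\mathcal E_-$. For $\eta=\{i,j\}$ with $i$ unprimed, put $v_\eta:=e_i+\lambda_\eta e_j$.

In either family, any ten edges form a connected spanning graph with one cycle. The alternating product of the $\lambda_\eta$ around that cycle is not $1$, so the ten vectors $v_\eta$ are independent. Hence there are signs $s_\eta$ such that the eleven vectors $s_\eta v_\eta$ of each family positively span $\mathbb R^{10}$.

For small $\varepsilon>0$, let $M$ have unit diagonal, let
$$M_{ij}=-\lambda_\eta,\qquad M_{ji}=-(1-\varepsilon s_\eta)/\lambda_\eta$$
for each edge, and let all other entries be $1000$. Let $c$ be $1$ on unprimed indices and $-1$ on primed ones. The vector $x^\eta(q)$ supported on $\eta$ for which $w=Mx+q$ vanishes on $\eta$ is given by
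$$x_i=-s_\eta\langle v_\eta,q\rangle/\varepsilon,\qquad x_j=(x_i+q_i)/\lambda_\eta .$$

Let $\|q\|\le1$, and let $x$ be a solution whose largest coordinate is $x_k=t\ge2$. Since $w_k=0$, some neighbor $l$ of $k$ has $x_l\ge t/40$. Any third index is nonadjacent to $k$ or to $l$, so its $w$-coordinate is at least $25t-20t-1>0$. Thus $x=x^\eta(q)$ with $\eta=\{k,l\}$. The same estimate shows that $x^\eta(q)$ is a solution whenever its coordinate $x_i$ is large and positive.

For $\|q\|=1$, positive spanning gives in each family an edge with $x_i\ge\kappa/\varepsilon$, where $\kappa>0$ is independent of $q$ and $\varepsilon$. Since $\langle c,x^\eta(q)\rangle=(1-1/\lambda_\eta)x_i-q_i/\lambda_\eta$, we obtain for small $\varepsilon$, using homogeneity,
$$\varphi(q)=\max_{\eta\in\mathcal E_+}\langle c,x^\eta(q)\rangle,\qquad \psi(q)=\min_{\eta\in\mathcal E_-}\langle c,x^\eta(q)\rangle.$$
These functions are continuous, and $\varphi(q)>0>\psi(q)$ for $q\ne0$. The estimates survive a sufficiently small perturbation of $M$, so $M$ may be taken nondegenerate.

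## 4 Applications

We turn to complementarity problems, where the assumption of nondegeneracy can be removed. This matters because a partial solution map may well be continuous when the solution sets are infinite.

### 4.1 The standard and box-constrained problems

In this subsection
$$K=\{x\in\mathbb R^n:\ 0\le x_i\le u_i\},\qquad 0<u_i\le\infty .$$
Here (E) says that the principal submatrix of $M$ on $\{i:u_i=\infty\}$ is strictly semimonotone.

Given $c$, let $J$ be the smallest index set that contains the support of $c$ and satisfies $M_{kj}=0$ for all $k\in J$ and $j\notin J$. If $x\in S(q)$, then $x_J$ solves the subproblem with data $(M_{JJ},q_J)$.

**Theorem 5** *Let $K$ be as above and assume (E). Then the following are equivalent:*

*(a) $\varphi$ and $\psi$ are continuous on $\mathbb R^n$.*

*(b) $\varphi=\psi$ on $\mathbb R^n$.*

*(c) For every nonempty $\alpha\subseteq J$, $\det M_{\alpha\alpha}\ge0$ and $c_\alpha$ is orthogonal to the kernel of $M_{\alpha\alpha}$.*

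Condition (c) is analogous to Ingleton's adequacy condition [10] for uniqueness of $Mx+q$.

We begin with some observations. The difference $v$ of two solutions satisfies
$$v_i(Mv)_i\le0\quad\text{for all } i. \tag{6}$$
For a $\mathbf P$-matrix this forces $v=0$ [4].

Call $q$ *generic* if it lies on the boundary of no $Q_F$; this excludes every $Q_F$ with $\delta(F)=0$. Generic vectors are dense. At a generic $q$ there are finitely many solutions, and each is a limit of solutions for $M+\varepsilon I$ as $\varepsilon\downarrow0$. Hence a $\mathbf P_0$-matrix has at most one solution at a generic $q$.

The next two lemmas do not assume (E). We call $(M,c)$ a *continuous pair* if all solution sets are nonempty and $\varphi,\psi$ are finite and continuous.

**Lemma 3** *Let $(M,c)$ be a continuous pair with $c\ne0$, and let all proper principal minors of $M$ be nonnegative. Then $\det M\ge0$ and $\varphi=\psi$.*

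**Proof.** If $\det M\ge0$, generic uniqueness gives $\varphi=\psi$. Suppose that $\det M<0$.

We first show that a generic $q\notin Q_K$ has at most one solution; for the orthant, compare [11]. Passing to $M+\varepsilon I$, we may assume for this claim that the proper principal minors are positive.

Let $x\ne x'$ be solutions, with $w=Mx+q$ and $w'=Mx'+q$. By (6), $v:=x-x'$ has no zero entry. Put $\Delta:=\operatorname{diag}(\operatorname{sgn}v)$ and $\widetilde M:=\Delta M\Delta$. The convex set $\{y\ne0:\widetilde My\le0\}$ contains $\Delta v>0$. It misses the boundary of $\mathbb R^n_+$, because the proper principal submatrices of $\widetilde M$ are $\mathbf P$-matrices. It therefore consists of positive vectors, and so $\widetilde M^{-1}\le0$.

Complementarity gives $\Delta w\le0\le\Delta w'$. For $y:=-M^{-1}q$ we obtain
$$\Delta(x-y)=\widetilde M^{-1}\Delta w\ge0,\qquad \Delta(x'-y)=\widetilde M^{-1}\Delta w'\le0 .$$
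Thus $y$ lies coordinatewise between $x'$ and $x$. Then $y\in K$ and $q\in Q_K$, which proves the claim.

Return to the original $M$. By continuity, $\varphi=\psi$ on $\partial Q_K$. Put $N:=M^{-1}$; its principal minors of positive order are nonpositive. Fix $j$, and suppose that there are $x\in K$ with $x_j=0$ and $t>0$ such that
$$y:=x-tNe_j\in\partial K .$$
Then $x$ and $y$ both solve the problem at $te_j-Mx=-My\in\partial Q_K$, and so $\langle c,Ne_j\rangle=0$. We check that such $x$ and $t$ exist.

- If $N_{kj}\ge0$ for some $k$ (possibly $k=j$, in which case $N_{jj}=0$), take $x_j=0$ and $x_k=tN_{kj}$, fix the other coordinates strictly between their bounds, and let $t$ be small.
- If $Ne_j<0$ and some $u_i$ is finite, take $x=0$ and the largest $t$ with $y\in K$.
- The remaining case is $Ne_j<0$ and $K=\mathbb R^n_+$. For $k\ne j$, the inequalities $0\le N_{jj}N_{kk}\le N_{jk}N_{kj}$ give $N_{jk}\le0$. Every solution then has $x_j=(Nw-Nq)_j\le-(Nq)_j$, so some $q$ has no solution. This case does not occur.

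Hence $\langle c,Ne_j\rangle=0$ for all $j$, contradicting $c\ne0$. ∎

**Lemma 4** *Let*
$$M=\begin{bmatrix}A&b\\a^T&\mu\end{bmatrix},\qquad \mu>0,\qquad M':=A-ba^T/\mu,$$
*and let $(M,e_n)$ be a continuous pair. Then $(M',a)$ is a continuous pair on the box $K'$ of the first $n-1$ variables. If its two extreme values coincide and $\det A\neq0$, then $\det M'/\det A>0$.*

**Proof.** Let $T(p)$ be the solution set for $(A,p)$ on $K'$. Put $u:=u_n$, $d:=(b,\mu)$, and
$$\Gamma:=\{(p,\tau):\ \langle a,x'\rangle+\tau=0\text{ for some }x'\in T(p)\}.$$
For $0<s<u$,
$$s\text{ is a value of }x_n\text{ on }S(q)\iff q+sd\in\Gamma. \tag{7}$$

Let $\chi$ be either $\varphi$ or $\psi$. It is a continuous selection from the optimal values of finitely many parametric linear programs, hence piecewise affine and Lipschitzian. By (7) and continuity, $\chi(q+td)=\chi(q)-t$ for small $|t|$ whenever $0<\chi(q)<u$. On each line parallel to $d$, therefore, either $\chi\equiv0$, or $\chi\equiv u$, or
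$$\chi(q+td)=\min\{u,\max\{0,\sigma_\chi(q)-t\}\} \tag{8}$$
for a real number $\sigma_\chi(q)$.

The last case does occur. Indeed, choose $p$ so that $T(p)$ and, if $u<\infty$, $T(p+ub)$ are finite. Then $\chi(p,\tau)>0$ for very negative $\tau$, and $\chi(p,\tau)<u$ for large $\tau$. Hence $\chi$ takes a value in $(0,u)$. By the Lipschitzian property, if (8) holds on one line, it holds on all parallel lines within a fixed distance. So it holds on every line, and $\sigma_\chi$ is continuous.

Fix $s\in(0,u)$. By (7), $q+td\in\Gamma$ exactly when $s$ is a value of $x_n$ at $q+(t-s)d$. Together with (8), this shows that the set
$$\Sigma(q):=\{t:\ q+td\in\Gamma\}$$
has minimum $\sigma_\psi(q)$ and maximum $\sigma_\varphi(q)$. Eliminating $t$, we see that $\Sigma(p,0)$ consists of the numbers $-\langle a,x'\rangle/\mu$, where $x'$ solves the problem $(M',p)$. The first assertion follows.

Suppose now that the extreme values coincide and that $\det A\neq0$. Since $\mu>0$, every line parallel to $d$ contains a point $(p,0)$, and so meets $\Gamma$ exactly once. Put $\lambda(p,\tau):=\tau-a^TA^{-1}p$. The points $(-Ax',-\langle a,x'\rangle)$ with $x'\in\operatorname{int}K'$ lie in $\Gamma$ and form a relatively open subset of the hyperplane $\lambda=0$. Hence $\lambda(d)\ne0$, and near such a point $q^0$ we have $\sigma_\psi(q)=-\lambda(q)/\lambda(d)$.

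For $t>0$ there is a solution with $x_n=0$ at $q^0+te_n$. By (8), $\sigma_\psi(q^0+te_n)\le0$, and thus $\lambda(d)>0$. Finally, the Schur determinantal formula gives $\lambda(d)=\det M/\det A=\mu\det M'/\det A$. ∎

**Proof of Theorem 5.** The implication $(b)\Rightarrow(a)$ is clear.

Assume (c), and suppose that (b) fails. Then some $v\in\mathbb R^J$ satisfies (6) for $M_{JJ}$ and has $\langle c_J,v\rangle\ne0$. Choose one with minimal support $\beta$, and consider the pointed cone
$$\{y\in\mathbb R^\beta:\ v_iy_i\ge0,\ \ v_i(M_{\beta\beta}y)_i\le0\ \ (i\in\beta)\}.$$
It has an extreme generator $y$ with $\langle c_\beta,y\rangle\ne0$. By minimality, $y$ has no zero entry. Hence the rows of $M_{\beta\beta}$ that annihilate $y$ have rank $|\beta|-1$.

By (c), $M_{\beta\beta}y\neq0$, so this vector has exactly one nonzero entry, say the $i$th. With $\beta':=\beta\setminus\{i\}$, the matrix $M_{\beta'\beta'}$ is nonsingular because $y_i\ne0$. Cramer's rule gives
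$$\det M_{\beta\beta}/\det M_{\beta'\beta'}=(M_{\beta\beta}y)_i/y_i<0,$$
contrary to (c). Thus $(c)\Rightarrow(b)$.

We prove $(a)\Rightarrow(c)$ by induction on $n$. It suffices to show that $M_{JJ}$ is a $\mathbf P_0$-matrix. Indeed, generic uniqueness then gives (b). To deduce the kernel condition, choose $x$ strictly between its bounds on $\alpha$ and zero elsewhere, and choose $q$ so that $Mx+q$ is zero on $\alpha$ and positive elsewhere. Small displacements of $x_\alpha$ in $\ker M_{\alpha\alpha}$ are again solutions, so (b) makes them orthogonal to $c_\alpha$.

Suppose, then, that $\alpha\subseteq J$ is minimal with $\det M_{\alpha\alpha}<0$. The matrix $M_{\alpha\alpha}$ is irreducible, since otherwise its determinant would be a product of nonnegative minors. By the definition of $J$, there is a chain
$$j_0\in\alpha,\ j_1,\dots,j_r,\qquad M_{j_kj_{k-1}}\ne0,\qquad c_{j_r}\ne0.$$
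Take a shortest one. By Lemma 2(b), the hypotheses pass to principal subproblems. In the subproblem on $\alpha\cup\{j_1,\dots,j_r\}$, every index belongs to the corresponding set $J$. By induction, this subproblem must be the whole problem. If $r=0$, Lemma 3 gives a contradiction.

Let $r\ge1$. Relabel so that $\alpha=\{1,\dots,m\}$ and $j_k=m+k$ for $k\geq1$. Since the chain is shortest, $c$ is a nonzero multiple of $e_n$, row $m+1$ of $M$ is nonzero on $\alpha$, and
$$M_{k,k-1}\ne0,\qquad M_{kj}=0\quad(j<k-1)\qquad\text{for }k\ge m+2. \tag{9}$$
The induction hypothesis has two consequences.

- For $\tau=\{k,\dots,n\}$ with $k>m$, we have $\det M_{\tau\tau}>0$. This minor is nonnegative, and any kernel vector has last entry zero, hence vanishes by (9).
- For $\beta=\alpha'\cup\{m+1,\dots,n\}$ with $\alpha'\subsetneq\alpha$, we have $\det M_{\beta\beta}\ge0$. The set $J$ of this subproblem contains $m+1,\dots,n$. So $M_{\beta\beta}$ is block triangular, with one diagonal block in $\mathbf P_0$ by induction and the other indexed by a proper subset of $\alpha$.

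Apply Lemma 4 successively to the indices $n,n-1,\dots,m+2$. The pivots are ratios of the minors $\det M_{\tau\tau}$ and are therefore positive. By (9), at each step $a$ is a nonzero multiple of the last unit vector, so only the last remaining column changes. We arrive at a continuous pair $(\widehat M,e_{m+1})$ whose blocks satisfy $A=M_{\alpha\alpha}$, $a\ne0$, and $\mu>0$.

One more application of Lemma 4 yields a continuous pair $(M',a)$, where $M'$ is the Schur complement in $M$ of the block on $\{m+1,\dots,n\}$. Its proper principal minors are nonnegative by the two consequences above. By Lemma 3, $\det M'\ge0$ and the extreme values of $(M',a)$ coincide. But the last assertion of Lemma 4 then gives $\det M'<0$, a contradiction. ∎

Theorems 4 and 5 together sharpen the theorem of [13].

**Corollary 2** *Let $M$ be a $\mathbf Q$-matrix, and let $S$ be its LCP solution map. If*
$$q\mapsto\{x_1+\dots+x_n:\ x\in S(q)\}$$
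*is lower semicontinuous, then it is single-valued and $M$ is a strictly semimonotone $\mathbf P_0$-matrix. If $M$ is also nondegenerate, it is a $\mathbf P$-matrix.*

**Proof.** For $C=(1,\dots,1)$, condition $(\mathrm E_C)$ holds for every $M$, and $J=\{1,\dots,n\}$. Theorem 4 gives (E). Lower semicontinuity then makes $\varphi$ and $\psi$ continuous, and Theorem 5 applies. ∎

### 4.2 The horizontal, vertical, and mixed problems

Consider the vertical LCP
$$x\wedge(M_1x+q_1)\wedge\dots\wedge(M_kx+q_k)=0, \tag{10}$$
which for $k=1$ is the standard LCP, and the mixed LCP
$$A_{11}x+A_{12}y+p=0,\qquad y\wedge(A_{21}x+A_{22}y+q)=0, \tag{11}$$
where $A_{11}$ and $A_{22}$ are square.

**Theorem 6** *Suppose that (10), respectively (11), is solvable for all constant terms. Let $C$ be a linear map of the unknowns. Assume that zero is the only solution annihilated by $C$ whenever $q_1,\dots,q_k\ge0$, respectively $p=0$ and $q\ge0$. Then the following are equivalent for the image under $C$ of the solution map:*

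*(a) It is Lipschitzian.*

*(b) It is lower semicontinuous.*

*(c) It is single-valued.*

**Proof.** Only $(b)\Rightarrow(c)$ requires proof. For the standard LCP, Theorem 4 gives (E), and Theorem 5 applies to each row of $C$.

For (10) we use the familiar device of repeating columns (cf. [3]). A vector $x$ solves (10) if and only if $x=z^1+\dots+z^k$, where
$$z^j\wedge\big(M_j(z^1+\dots+z^k)+q_j\big)=0\qquad(j=1,\dots,k).$$
This is a standard LCP, degenerate when $k>1$, in which every constant term varies. Since the $z^j$ are nonnegative, $x=0$ forces them all to vanish. So the hypothesis on $C$ carries over.

For (11), apply Theorem 4 on the product of a subspace and an orthant to obtain (E). By Lemma 2(b), applied to the face $y=0$, the matrix $A_{11}$ is invertible. Eliminating $x$ gives a standard LCP satisfying (E). The observed quantity becomes a linear function of $y$ plus a linear function of $p$, and Theorem 5 applies. ∎

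A square horizontal LCP that is solvable for all data has a nonsingular column representative. After some complementary pairs are exchanged, it becomes a standard LCP. Likewise, a general vertical LCP that is solvable for all data has a nonsingular row representative and can be brought to the form (10). When $C$ is injective, the hypothesis on $C$ in Theorem 6 is vacuous. We thus recover the equivalence of the Lipschitzian property, lower semicontinuity, and uniqueness in Theorems 5, 7, and 9 of [15].

## 5 Concluding Remarks

We have shown that continuity forces uniqueness for each linear function of the solution separately. This holds under (E), for nondegenerate problems over arbitrary polyhedra and for all problems over orthants and boxes.

Two questions are not settled here. The first is whether nondegeneracy can be dropped from Theorem 3 for a general polyhedron; its main use is to produce the isolated solution of nonzero index in Step 2. The second is whether an everywhere nonempty, lower semicontinuous partial solution map must be single-valued when $(\mathrm E_C)$ fails. Example 3 shows that a proof would have to use more than the two extreme values.
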